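# GENERALIZED SYMMETRIC APPROXIMATIONS OF JOINT SETUP COSTS: HOW MANY ATTRIBUTES ARE NEEDED?

Claude

*Autonomous unpublished manuscript*

A joint setup cost structure on $N$ items is generalized symmetric of order $m$ if it is a nondecreasing function, with diminishing returns, of $m$ nonnegative additive item attributes. Order $N$ represents every monotone submodular structure exactly. We ask how well smaller orders approximate, when the error is the worst cost ratio over all sets of items. For fixed $m$, the worst-case ratio is $\Theta(\sqrt N)$. Our main result is that it stays polynomial in $N$ until $m$ is almost $N$. For every sufficiently large $N$ there is a matroid rank function that no structure of any order $m<N$ approximates within a factor smaller than $(1-m/N)N^{1/67}$. Thus, in the worst case, not even 1% of the attributes can be saved at a polylogarithmic loss. The matroid is built on the triangles of a random graph. If the approximation is chosen before the demand rates are known, the resulting power-of-two policy can also be suboptimal by a polynomial factor.

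*Subject classifications:* Inventory/production: joint setup costs, approximations. Mathematics: submodular functions, matroids.

Federgruen and Zheng (1995) showed how to compute optimal power-of-two policies for production/distribution networks in which replenishing a set $S$ of items costs $K(S)$, with $K$ monotone and submodular. Such a function takes $2^N$ values, so compact forms of it are important. One of the forms they study, extending a notion of Federgruen and Groenevelt (1988), is the *generalized symmetric structure of order $m$*. Each item has $m$ attributes, and the cost of a batch is a function of the $m$ attribute totals. They suggest that these structures can stand in for general ones much as polynomials stand in for general functions, and compare this with the use of family structures by Herer and Roundy (1997).

For polynomials, the next question would be how fast the error falls with the degree. The corresponding question for setup costs does not seem to have been asked. The two extremes are understood. Order $N$ is exact, and a theorem of Goemans et al. (2009) shows that order 1 always comes within a factor $\sqrt N$. Simple examples force an error proportional to $\sqrt{N/m}$. One might therefore expect $N/2$ attributes to give a constant factor.

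This paper shows that they do not. For all large $N$, we construct one structure on $N$ items for which every approximation of order $m$ has error at least $(1-m/N)N^{1/67}$. Hence, for fixed $\varepsilon>0$ and $m\le(1-\varepsilon)N$, the worst-case error is $N^{\Theta(1)}$. A bounded error for all structures requires $m\ge N-O(N^{66/67})$. The result is asymptotic, and we do not determine the best exponent, which for $m=N/2$ lies between $1/67$ and $1/2$.

The closest earlier lower bounds restrict the *form* of the approximation. Balcan and Harvey (2018) proved that descriptions of polynomial size can force an error of $N^{1/3}$, up to logarithmic factors. Devanur et al. (2013) deduced such a bound for coverage functions and sums of budgeted additive functions. Bilmes and Bai (2017) showed that nested concave functions of additive attributes cannot represent all submodular functions exactly. Bao et al. (2026) give lower bounds for approximations obtained by reweighting the terms of a given sum. None of these results applies here, because the function of the attributes is arbitrary apart from monotonicity and diminishing returns. It need not have a short description, and it may encode any monotone submodular function on $m$ elements. For *average additive* error the situation is quite different: a number of items depending only on the accuracy suffices (Feldman and Vondrák 2016).

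Our construction builds on that of Balcan and Harvey, who use inclusion–exclusion and truncation to give low rank to many nearly disjoint sets. It also resembles the predimension method of Hrushovski (1993). We need low-rank sets that overlap in large sets of still lower rank, and this requires a further level of inclusion–exclusion. The lower bound combines a standard sampling inequality (compare Clarkson 1995, and Gärtner and Welzl 2001) with the robust asymmetry of random graphs (compare Kim, Sudakov and Vu 2002). The counting of disjoint subgraphs follows an idea of Erdős and Tetali (1990).

Section 1 gives the definitions and three basic inequalities. Section 2 derives elementary bounds and states the main theorem. Section 3 constructs the cost structure, and Section 4 proves that it cannot be approximated. Section 5 turns to replenishment policies. The random graph estimates are in the Appendix.

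## 1. THE MODEL

Let $\mathcal N$ be a set of $N$ items. A *setup cost structure* is a monotone submodular function $K:2^{\mathcal N}\to R_+$ with $K(\emptyset)=0$ and $K(\{x\})>0$ for each item $x$. Vectors are compared componentwise. For $f:R_+^m\to R_+$ and $a,y\in R_+^m$, write
$$f(a\mid y)=f(y+a)-f(y).$$

**Definition 1.** The function $f$ has *diminishing returns* if $f(0)=0$, $f$ is nondecreasing, and $f(a\mid y)$ is nonincreasing in $y$ for every $a\ge0$. A set function $g$ has *order $m$* if, for such an $f$ and some attribute vectors $a_x\in R_+^m$,
$$g(S)=f(a(S)),\qquad a(S)=\sum_{x\in S}a_x .$$

For smooth $f$ with $f(0)=0$, this says that the gradient is nonnegative and all entries of the Hessian are nonpositive. These are the conditions used by Federgruen and Zheng (1995). We require neither smoothness nor concavity, which only strengthens our lower bounds.

**Definition 2.** Let $\rho_m(K)$ be the infimum of the numbers $\alpha$ for which some $g$ of order $m$ satisfies
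$$K(S)\le g(S)\le\alpha K(S)\quad\text{for all }S\subseteq\mathcal N. \tag{1}$$
Let $\rho(N,m)$ be the supremum of $\rho_m(K)$ over all setup cost structures on $N$ items.

The following example shows how large the class is. Suppose that item $x$ uses a subset $\Gamma_x$ of $m$ resources, and let $\varphi$ be *any* monotone submodular function of the resources with $\varphi(\emptyset)=0$. Then
$$g(S)=\varphi\Big(\bigcup_{x\in S}\Gamma_x\Big) \tag{2}$$
has order $m$. To see this, let $a_x$ be the incidence vector of $\Gamma_x$. Take $f(y)=\Phi(\psi(y^1),\dots,\psi(y^m))$, where $\Phi$ is the multilinear extension of $\varphi$ and $\psi(t)=1-\max(1-t,0)^2$. Each partial derivative of $f$ is a product of two nonnegative nonincreasing functions, so $f$ has diminishing returns. In particular, $\rho(N,N)=1$.

**Lemma 1.** *Let $f$ have diminishing returns. All vectors below are nonnegative.*

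i. *$f(a\mid y)$ is nondecreasing and subadditive in $a$. In particular, $f$ is subadditive.*

ii. *If $\sum_i a_i\le\lambda y$ for a positive integer $\lambda$, then $\sum_i f(a_i\mid y)\le\lambda f(y)$.*

iii. *Let $y=\sum_{i\in I}b_i$, where $I$ contains each of finitely many indices independently with probability $\tau$. Then $\tau\sum_i \mathbb E f(b_i\mid y)\le \mathbb E f(y)$.*

**Proof.** Part i follows from $f(a+a'\mid y)=f(a\mid y)+f(a'\mid y+a)$. For part ii,
$$f(a_i\mid y)\le\lambda f(a_i/\lambda\mid y)\le\lambda f\Big(a_i/\lambda\ \Big|\ \sum_{j<i}a_j/\lambda\Big),$$
and the last terms telescope to at most $\lambda f(y)$.

For part iii, let $y_i=\sum_{j\in I,\,j<i}b_j$. This vector is at most $y$ and is independent of the event $i\in I$. Hence $\mathbb Ef(y)=\tau\sum_i\mathbb Ef(b_i\mid y_i)\ge\tau\sum_i\mathbb Ef(b_i\mid y)$. ∎

Our lower bounds rest on one consequence of part i. If (1) holds, then for every set $T$ and every $y\ge0$,
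$$K(T)\le f(y+a(T))\le f(y)+\sum_{x\in T}f(a_x\mid y). \tag{3}$$
We therefore look for an inexpensive vector $y$ that makes most marginal costs small.

## 2. GENERAL APPROXIMATION BOUNDS

We use the following consequence of John's ellipsoid theorem, due to Goemans et al. (2009). For every setup cost structure $K$ on $p$ items there are weights $w_x\ge0$ such that $\sqrt{w(S)}\le K(S)\le\sqrt{p\,w(S)}$ for all $S$.

**Theorem 1.** *For $1\le m\le N$,*
$$\tfrac14\big\lfloor\sqrt{N/m}\big\rfloor\le\rho(N,m)\le1+\sqrt{N-m+1}.$$
*In particular, $\rho(N,m)=\Theta(\sqrt N)$ for fixed $m$.*

**Proof.** For the upper bound, split the items into a set $S_1$ of size $m-1$ and a set $S_2$ of size $p=N-m+1$. Apply the cited result to $S_2$, and put
$$g(S)=K(S\cap S_1)+\sqrt{p\,w(S\cap S_2)}.$$
By (2), $g$ has order $m$, and $K\le g\le(1+\sqrt p)K$.

For the lower bound, let $p=\lfloor\sqrt{N/m}\rfloor$. Partition the items into $pm$ families of at least $p$ items each, and let $K(S)$ count the families that meet $S$. Suppose that (1) holds, and let $b_j$ be the total attribute vector of family $j$. Minimize $\sum_j z_j$ subject to
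$$\sum_j z_jb_j=a(\mathcal N)/p,\qquad 0\le z_j\le1.$$
The point $z_j\equiv1/p$ is feasible. So a basic optimal solution has value at most $m$ and at most $m$ fractional components. Its support has at most $2m$ elements.

Let $y$ be the sum of the $b_j$ over this support. Then $f(y)\le2\alpha m$ and $a(\mathcal N)\le py$. By Lemma 1(ii), $\sum_x f(a_x\mid y)\le pf(y)$. Let $T$ contain, from each family, an item of least marginal cost at $y$. Then $\sum_{x\in T}f(a_x\mid y)\le f(y)$, and (3) gives $pm\le2f(y)\le4\alpha m$. ∎

The lower bound in Theorem 1 says nothing when $m\ge N/16$. Our main result covers this range.

**Theorem 2.** *For every sufficiently large $N$, there is a setup cost structure $K$ on $N$ items, which is the rank function of a matroid, such that*
$$\rho_m(K)\ge\Big(1-\frac mN\Big)N^{1/67}\qquad\text{for all }1\le m<N.$$

By (2), the same bound holds when $K$ is approximated by an arbitrary monotone submodular cost of $m$ shared resources. The proof occupies the next two sections.

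## 3. A COST STRUCTURE ON THE TRIANGLES OF A GRAPH

Throughout Sections 3 and 4, $N$ is sufficiently large and
$$q=\lceil N^{1/66}\rceil,\quad n=4q^{42},\quad D=q^{20},\quad L=\lceil3\ln n\rceil,\quad C=2L^2.$$
The notation $\tilde O(\cdot)$ hides an absolute constant times a fixed power of $L$.

### 3.1. The Graph

We need a graph $G$ on a set $V$ of $n$ vertices with five properties. Edges and triangles are identified with their vertex sets.

**Property 1.** $G$ has at least $q^{66}$ triangles. Each vertex lies in at most $2q^{24}$ of them, and each edge in at most $2q^2$.

**Property 2.** If $Y\subseteq Z\subseteq V$ and $|Y|\le2D$, then at most $L|Z|$ edges have one end in $Y$ and the other in $Z$.

**Property 3.** If $U\subseteq V$, $|U|\le4D^2$, and $M$ is a matching that avoids $U$, then at most $L(|U|+|M|)$ triangles consist of a vertex of $U$ and an edge of $M$.

**Property 4.** If a union of triangles of $G$ has $u\le q^{30}/L$ vertices and maximum degree at most $D/L$, then it has at most $Lu$ edges.

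The last property expresses asymmetry. Given another graph $J$ on $V$, write $v\approx v'$ if $v$ and $v'$ are equal or adjacent in $J$. Two *distinct* pairs of vertices are *$J$-parallel* if they can be written as $\{v,w\}$ and $\{v',w'\}$ with $v\approx v'$ and $w\approx w'$.

**Property 5.** For every graph $J$ on $V$ with at most $L^6q^{49}$ edges and maximum degree at most $q^{10}/L$, at most $q^{59}$ edges of $G$ are $J$-parallel to an edge of $G$.

**Lemma 2.** *If each edge is present independently with probability $\theta=1/(2D)$, then $G$ has Properties 1–5 with probability tending to one.*

The proof is in the Appendix. Fix such a graph.

**Lemma 3.** *Let $A$ be a set of triangles whose union has at most $q^{30}/L$ vertices and maximum degree at most $D/L$. Each triangle of $A$ can be assigned to one of its vertices so that no vertex receives more than $C$ triangles.*

**Proof.** By Property 4, the union has a vertex of degree at most $2L$. This vertex lies in at most $\binom{2L}2\le C$ triangles of $A$. Assign these to it, remove them from $A$, and repeat. ∎

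### 3.2. The Cost Function

The items will be triangles. We want one triangle to cost 1, all triangles on an edge to cost at most $s$, and all triangles on a vertex to cost at most $r$. At the same time, every large set should cost $R$. Here
$$s=7L,\qquad r=6LD,\qquad \nu=2D\lfloor D/(7L)\rfloor,\qquad R=LD\nu/2,$$
so that $q^{60}/8\le R\le q^{60}/7$.

Call the vertices, edges and triangles of $G$ its *faces*. A *configuration* is a set $X$ of faces such that every face containing a member of $X$ is in $X$. Unions and intersections of configurations are configurations. The *star* $\mathrm{st}(\sigma)$ consists of all faces containing the face $\sigma$.

For a configuration $X$, let $U$ be its set of vertices, $F$ its set of edges with no end in $U$, and $I$ its set of triangles with no edge in $X$. Then $X$ is the union of the stars of the members of $U\cup F\cup I$. Define
$$\delta(X)=r|U|+s|F|+|I|-s\,e(U)-\Delta(U,F)-\Delta'(F). \tag{4}$$
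The last three terms correct for overlaps:

- $e(U)$ is the number of edges of $G$ inside $U$;
- $\Delta(U,F)$ is the number of triangles formed by a vertex of $U$ and an edge of $F$;
- $\Delta'(F)$ is the sum of $j-1$ over all triangles having $j\ge2$ edges in $F$.

The stars of a vertex, an edge and a triangle have $\delta$-values $r$, $s$ and 1.

**Lemma 4.** *Let $\Delta''(X)$ be the number of triangles with all three vertices in $X$. Then $\mu=\delta+\Delta''$ is modular on configurations, and $\delta$ is submodular.*

**Proof.** Let $\chi$ be the indicator function of $X$. We claim that
$$\mu(X)=r\sum_v\chi(v)+s\sum_{e=\{v,w\}}\big(\chi(e)-\chi(v)-\chi(w)\big)+\sum_x\Big(\chi(x)-\sum_{e\subset x}\chi(e)+\sum_{v\in x}\chi(v)\Big),$$
where $v$, $e$ and $x$ range over vertices, edges and triangles.

The bracket for an edge is 1 if the edge is in $F$, is $-1$ if both ends are in $U$, and is 0 otherwise. For a triangle, there are four cases.

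- With no vertex in $U$, the bracket is 1 if the triangle is in $I$, is $1-j$ if it has $j\ge1$ edges in $F$, and is 0 otherwise.
- With one vertex in $U$, it is $-1$ if the opposite edge is in $F$, and 0 otherwise.
- With two vertices in $U$, it is 0.
- With three vertices in $U$, it is 1.

This proves the claim. So $\mu$ is linear in $\chi$. Since $\Delta''$ is supermodular, $\delta$ is submodular. ∎

We use $\delta$ only on configurations for which the overlaps are under control.

**Definition 3.** A configuration $X$ with $|U|\le\nu$ is *sparse* if every vertex meets at most $2D$ edges of $F$. It is *admissible* if every vertex outside $U$ meets at most $D$ edges of $X$.

Admissible configurations are sparse, and stars are admissible.

**Lemma 5.** *Let $X$ be sparse.*

i. *$\delta(X)\ge LD|U|+4L|F|+|I|$.*

ii. *If $\delta(X)<2R$, then $X$ is contained in an admissible configuration $X'$ with $\delta(X')\le\delta(X)$.*

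**Proof.** i. Split $U$ into at most $D/(7L)$ parts of size at most $2D$. Property 2, applied to each part with $Z=U$, gives $s\,e(U)\le LD|U|$.

By greedy edge coloring, $F$ is a disjoint union of at most $4D$ matchings. Since $\nu\le4D^2$, Property 3 gives $\Delta(U,F)\le4LD|U|+L|F|$.

Finally, $\Delta'(F)$ is at most the number of pairs of edges of $F$ that lie in a common triangle. Let $Y_v$ be the set of neighbors of $v$ in $F$. By Property 2,
$$\Delta'(F)\le\sum_v e(Y_v)\le L\sum_v|Y_v|=2L|F|.$$
Substituting the three bounds in (4) proves part i.

ii. By part i, $|U|<2R/(LD)=\nu$. If $X$ is not admissible, there is a vertex $v\notin U$ for which $Z=\{w:\{v,w\}\in X\}$ has more than $D$ elements. Put $X^+=X\cup\mathrm{st}(v)$. This adds one vertex to $U$ and no edge to $F$, so $X^+$ is sparse.

The configuration $X\cap\mathrm{st}(v)$ has no vertices, and its edges join $v$ to $Z$. By (4), its $\mu$-value is at least $s|Z|-e(Z)$. Modularity gives
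$$\mu(X^+)-\mu(X)\le r-s|Z|+e(Z).$$
The neighbors of $v$ in $U$ form the set $Z\cap U$, so $\Delta''$ increases by $e(Z\cap U)$. Since $X$ is sparse, $|Z\setminus U|\le2D$, and Property 2 gives $e(Z)-e(Z\cap U)\le L|Z|$. Therefore
$$\delta(X^+)-\delta(X)\le r-(s-L)|Z|<0.$$
Replace $X$ by $X^+$ and repeat. The process ends because $U$ grows. ∎

For a set $S$ of triangles, define
$$K(S)=\min\big(\{R\}\cup\{\delta(X):X\text{ admissible},\ S\subseteq X\}\big). \tag{5}$$

**Theorem 3.** *The function $K$ is the rank function of a loopless matroid. The triangles containing a given vertex have rank at most $r$, and those containing a given edge have rank at most $s$. Every set of at least $q^{64}$ triangles has rank $R$.*

**Proof.** The function is monotone and integer valued. Lemma 5(i) and the admissibility of stars give $K(\emptyset)=0$, $K(\{x\})=1$, and the two upper bounds.

We next show that $K(S\cup S')+K(S\cap S')\le K(S)+K(S')$. If $K(S)$ or $K(S')$ equals $R$, this follows from monotonicity. Otherwise, let $X$ and $X'$ attain the two minima in (5).

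The intersection $X\cap X'$ is admissible, because a vertex outside it is outside $X$ or outside $X'$. By Lemma 5(i), each of $X$ and $X'$ has fewer than $\nu/2$ vertices. The set $F$ of their union is contained in the union of their sets $F$. Hence $X\cup X'$ is sparse. By Lemma 4,
$$\delta(X\cup X')+\delta(X\cap X')\le K(S)+K(S')<2R.$$
Since $\delta(X\cap X')\ge0$, Lemma 5(ii) applies and gives $K(S\cup S')\le\delta(X\cup X')$. Also $K(S\cap S')\le\delta(X\cap X')$. Thus $K$ is submodular, and so it is a matroid rank function.

Finally, suppose that $K(S)=\delta(X)<R$ with $X$ admissible and $S\subseteq X$. Property 1 and Lemma 5(i) give
$$|S|\le2q^{24}|U|+2q^2|F|+|I|\le q^4\delta(X)<q^{64}.\qquad∎$$

Choose any $N$ of the triangles as the item set $\mathcal N$, and restrict $K$ to it. This is the structure of Theorem 2.

## 4. THE LOWER BOUND FOR GENERAL ATTRIBUTES

Fix $m<N$ and a structure $g(S)=f(a(S))$ satisfying (1). For a vertex $v$, let $b_v$ be the sum of $a_x$ over the items containing $v$. By Theorem 3,
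$$f(b_v)\le\alpha r. \tag{6}$$

The vector $y$ in (3) will be essentially the sum of the $b_v$ over a random sample of vertices. An attribute shared by two items links the vertices of one to the vertices of the other. Because $G$ is asymmetric, these links are spread over many pairs of vertices. The sampling inequality then makes shared attributes cheap at the margin. Only the items that are best in some attribute escape this argument, and there are at most $m$ of them.

Set
$$\tau=q^{-3},\qquad z=L^2q^3,\qquad B=6Cz=12L^4q^3.$$
For each attribute $c$, list the items in nonincreasing order of their $c$th component $a_x^c$, breaking ties arbitrarily. The first item is the *leader* $o_c$. The first $B$ items form the *head* $\mathcal H_c$, and the rest form the *tail*. Let $\mathcal N'$ be the set of items that are not the leader of any attribute. Then $|\mathcal N'|\ge N-m$.

### 4.1. The Heads

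**Lemma 6.** *There is a set $S^*$ of items with $K(S^*)=\tilde O(q^{59})$, and for each vertex $w$ there are a set $A_w$ of items and a map $\pi_w:A_w\to V$, such that:*

i. *$\pi_w(x)\in x$ for all $x\in A_w$, and $\pi_w$ takes no value more than $C$ times;*

ii. *if $x\in\mathcal H_c$, $x\ne o_c$, and neither $x$ nor $o_c$ is in $S^*$, then $x\in A_w$ for some $w\in o_c$.*

**Proof.** Let $\hat A_w$ be the union of the heads $\mathcal H_c$ with $w\in o_c$. Then
$$\sum_w|\hat A_w|\le3mB\le36L^4q^{69}.$$
Call a vertex a *hub of $w$* if it lies in more than $D/(2L)$ members of $\hat A_w$. The vertex $w$ has at most $6L|\hat A_w|/D$ hubs. Let $J_0$ be the graph joining each vertex to its hubs other than itself. It has at most $216L^5q^{49}\le L^6q^{49}$ edges.

Let $V^*$ consist of the vertices $w$ with $|\hat A_w|>q^{30}/(3L)$ and the vertices whose degree in $J_0$ exceeds $q^{10}/L$. The bounds just obtained give $|V^*|=\tilde O(q^{39})$. Obtain $J$ from $J_0$ by deleting all edges that meet $V^*$. Then Property 5 applies to $J$.

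Call an edge $\{w,w'\}$ of $G$ *exceptional* if it is $J$-parallel to an edge of $G$, or if $w\approx u\approx w'$ for some vertex $u$. There are at most $q^{59}$ edges of the first kind. The ends of an edge of the second kind are joined in $J$ by a path of length one or two. So there are at most $L^6q^{49}(1+q^{10}/L)$ of those.

Let $S^*$ consist of the items that contain a vertex of $V^*$ or an exceptional edge. By Theorem 3,
$$K(S^*)\le r|V^*|+s\,\tilde O(q^{59})=\tilde O(q^{59}).$$

For $w\in V^*$, let $A_w$ be empty. For $w\notin V^*$, let $A_w$ consist of the members of $\hat A_w$ that contain no hub of $w$. Their union has at most $q^{30}/L$ vertices and maximum degree at most $D/L$. Lemma 3 supplies a map $\pi_w$ satisfying condition i.

Suppose that condition ii fails for $x$ and $c$. The triangles $x$ and $o_c$ avoid $V^*$, and $x\in\hat A_w$ for each $w\in o_c$. So each $w\in o_c$ has a hub $h(w)\in x$, and $w\approx h(w)$. Choose $w\in o_c\setminus x$ and another vertex $w'\in o_c$.

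If $h(w)=h(w')$, then $\{w,w'\}$ is exceptional of the second kind. Otherwise $\{h(w),h(w')\}$ is an edge of $x$. It differs from $\{w,w'\}$ because $w\notin x$, so the two edges are $J$-parallel. In both cases $o_c\in S^*$, a contradiction. ∎

### 4.2. The Tails

Let $V_0$ contain each vertex independently with probability $\tau$.

**Lemma 7.** *With probability $1-o(1)$, every attribute $c$ satisfies*
$$\sum_{x\notin\mathcal H_c}a_x^c\le4q^3\sum_{v\in V_0}b_v^c. \tag{7}$$

**Proof.** Fix $c$, and let $\beta$ be the least value of $a_x^c$ in the head. If $\beta=0$, the left side of (7) vanishes. Otherwise put
$$\bar a_x=\min(a_x^c,\beta),\qquad \sigma=\sum_x\bar a_x,\qquad \bar b_v=\sum_{x\ni v}\bar a_x .$$
Then $\sigma\ge B\beta$ and $\bar b_v\le b_v^c$, and the left side of (7) is at most $\sigma$.

Call $v$ *heavy* if $\bar b_v>\sigma/z$. Since $\sum_v\bar b_v=3\sigma$, there are fewer than $3z\le D/L$ heavy vertices. By Lemma 3, at most $3zC=B/2$ triangles have three heavy vertices. These contribute at most $\sigma/2$ to $\sigma$. So the sum of $\bar b_v$ over the vertices that are not heavy is at least $\sigma/2$.

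The part of this sum that falls in $V_0$ has mean at least $\tau\sigma/2$, and its terms are independent and lie in $[0,\sigma/z]$. By the Chernoff bound, it is less than $\tau\sigma/4$ with probability at most $e^{-\tau z/16}=e^{-L^2/16}$. Since $m<N\le e^L$, a union bound completes the proof. ∎

### 4.3. The Marginal Costs

**Lemma 8.** *There is a vector $y\ge0$ with*
$$f(y)\le\alpha\,\tilde O(q^{59})\qquad\text{and}\qquad\sum_{x\in\mathcal N'}f(a_x\mid y)\le\alpha\,\tilde O(q^{65}).$$

**Proof.** Consider the random vector
$$y=a(S^*)+\sum_{v\in V_0}b_v .$$
By subadditivity, (6) and Lemma 6,
$$\mathbb Ef(y)\le\alpha K(S^*)+\alpha\tau nr=\alpha\,\tilde O(q^{59}). \tag{8}$$

We split the attribute vectors into pieces. For $x\in A_w$, obtain $a_{x,w}$ from $a_x$ by keeping the components $c$ with $x\in\mathcal H_c$ and $w\in o_c$, and setting the others to zero. For every item $x$, obtain $a'_x$ from $a_x$ by keeping the components $c$ for which $x\notin\mathcal H_c$, or $x\in S^*$, or $o_c\in S^*$. By Lemma 6(ii),
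$$a_x\le a'_x+\sum_{w:\,x\in A_w}a_{x,w}\qquad\text{for all }x\in\mathcal N'. \tag{9}$$

Consider first the pieces $a'_x$. If $o_c\in S^*$, the whole head $\mathcal H_c$ contributes at most $B$ times the $c$th component of $a(S^*)$. Hence, when (7) holds for all $c$, we have $\sum_xa'_x\le(4q^3+1+B)y$. Lemma 1(ii) then gives
$$\sum_xf(a'_x\mid y)\le\tilde O(q^3)f(y). \tag{10}$$

Now fix a vertex $w$, and put
$$b_{w,u}=\sum_{x\in A_w:\ \pi_w(x)=u}a_{x,w},\qquad y_w=\sum_{u\in V_0}b_{w,u}.$$
Every item in the first sum contains $u$. Thus $b_{w,u}\le b_u$ and $y_w\le y$. The first sum has at most $C$ terms, so Lemma 1(i) and (iii) give
$$\sum_{x\in A_w}\mathbb Ef(a_{x,w}\mid y)\le C\sum_u\mathbb Ef(b_{w,u}\mid y_w)\le\frac C\tau\,\mathbb Ef(y_w). \tag{11}$$

To bound $f(y_w)$, let $\Lambda_c$ be the number of vertices of $V_0$ that lie in an item of $\mathcal H_c$, and let $\Lambda=\max_c\Lambda_c$. Each $\Lambda_c$ is binomial with mean at most $3B\tau$. By Jensen's inequality,
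$$\mathbb E\Lambda\le\ln\sum_c\mathbb Ee^{\Lambda_c}\le\ln m+6B\tau=\tilde O(1).$$

The $c$th component of $y_w$ is zero unless $w\in o_c$. In that case it is a sum of at most $C\Lambda$ numbers $a_x^c$, each satisfying $a_x^c\le a_{o_c}^c\le b_w^c$. Therefore $y_w\le C\Lambda b_w$, and (6) gives $f(y_w)\le C\Lambda\alpha r$. Summing (11) over $w$, we obtain
$$\mathbb E\sum_w\sum_{x\in A_w}f(a_{x,w}\mid y)\le\frac{nC^2\alpha r}{\tau}\,\mathbb E\Lambda=\alpha\,\tilde O(q^{65}). \tag{12}$$

By Markov's inequality and Lemma 7, there is an outcome in which (7) holds for all $c$ and the random variables in (8) and (12) are at most three times their means. For this outcome, the lemma follows from (9), (10) and Lemma 1(i). ∎

**Proof of Theorem 2.** If $N-m\le N^{66/67}$, the claimed bound is at most 1 and there is nothing to prove. Otherwise $N-m\ge2q^{64}$.

Take $y$ from Lemma 8. At least half of the items of $\mathcal N'$ satisfy
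$$f(a_x\mid y)\le\alpha\,\tilde O(q^{65})/(N-m).$$
There are at least $q^{64}$ such items. By Theorem 3 they contain a set $T$ with $K(T)=|T|=R$. Inequality (3) now reads
$$R\le\alpha\,\tilde O(q^{59})+R\,\alpha\,\tilde O(q^{65})/(N-m).$$
Divide by $R\ge q^{60}/8$ and use $N\ge q^{66}/2$. This gives
$$1\le\alpha\,\tilde O\Big(\frac{N}{q(N-m)}\Big).$$
The hidden factor does not depend on $m$ or $g$, and $q\ge N^{1/66}$. Hence $\alpha\ge(1-m/N)N^{1/67}$ for all sufficiently large $N$. ∎

## 5. CONSEQUENCES FOR POWER-OF-TWO POLICIES

Take the base planning period to be 1. A power-of-two policy $\mathbf t$ replenishes item $x$ at intervals of length $t_x$, an integer power of 2. Its average cost is
$$c_K(\mathbf t)=\max_{\mathbf k\in\mathbf K}\sum_xk_x/t_x+H(\mathbf t),$$
where $\mathbf K=\{\mathbf k\ge0:k(S)\le K(S)\text{ for all }S\}$; see Federgruen and Zheng (1995, equation (1)). The holding cost $H(\mathbf t)$ is homogeneous of degree one. In a network without arcs, which is the joint replenishment model, it equals $\sum_xH_xt_x$. Items without demand are then never ordered and are left out of these sums.

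Suppose that a planner optimizes against $g$ while the true setup cost is $K$. The *loss* is the true cost of the chosen policy divided by that of the best power-of-two policy for $K$.

**Theorem 4.** *Let $K$ and $g$ be setup cost structures, with $g$ of order $m$.*

i. *If $K\le g\le\alpha K$, the loss is at most $\sqrt{2\alpha}$ in every network.*

ii. *There is a joint replenishment instance, with demand for a subset of the items, in which the optimal power-of-two policy for $g$ is unique and has loss at least $(\sqrt2/3)\rho_m(K)^{1/4}$.*

**Proof.** i. Let $\mathbf t^K$ and $\mathbf t^g$ be optimal for $K$ and $g$. Choose $2^j$ within a factor $\sqrt2$ of $\sqrt\alpha$. Then
$$c_K(\mathbf t^g)\le c_g(\mathbf t^g)\le c_g(2^j\mathbf t^K)\le\max(\alpha2^{-j},2^j)\,c_K(\mathbf t^K)\le\sqrt{2\alpha}\,c_K(\mathbf t^K).$$

ii. Positive multiples of $g$ have order $m$. Hence $\max(g/K)\cdot\max(K/g)\ge\rho_m(K)$, where the maxima are over nonempty sets. So for some $S$, either $\lambda=g(S)/K(S)$ or its reciprocal is at least $\rho_m(K)^{1/2}$.

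Give demand only to the items of $S$. Choose their rates so that $H_x$ is the increment of $g$ due to $x$, averaged over all orderings of $S$. These numbers are positive and sum to $g(S)$. As an average of greedy vertices, they lie in the polyhedron of $g$. Thus
$$c_g(\mathbf t)\ge\sum_{x\in S}H_x(1/t_x+t_x)\ge2g(S),$$
and $\mathbf t\equiv1$ is the only policy of cost $2g(S)$. Its true cost is $K(S)+g(S)$.

A common power-of-two interval within a factor $\sqrt2$ of $\lambda^{-1/2}$ has true cost at most $(3/\sqrt2)\sqrt{K(S)g(S)}$. The loss is therefore at least $(\sqrt2/3)(\lambda^{1/2}+\lambda^{-1/2})$. ∎

For the structure of Theorem 2 and $m\le(1-\varepsilon)N$, with $\varepsilon>0$ fixed, every setup cost structure of order $m$ thus has loss $\Omega(N^{1/268})$ in some instance. It is essential here that $g$ is fixed before the demand rates. For given rates, Federgruen and Zheng (1992) show that a suitable separable allocation of the joint costs yields an equivalent joint replenishment problem.

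## APPENDIX

**Proof of Lemma 2.** We show that each property fails with probability $o(1)$.

*Property 1.* We have $n\theta=2q^{22}$ and $n\theta^2=q^2$. By the Chernoff bound, with probability $1-o(1)$ all degrees are $(2+o(1))q^{22}$ and all pairs of vertices have $(1+o(1))q^2$ common neighbors. Each vertex then lies in $(1+o(1))q^{24}$ triangles, and there are $(4/3+o(1))q^{66}$ triangles in all.

*Properties 2 and 3.* A binomial variable with mean at most $k$ reaches $Lk$ with probability at most $(e/L)^{Lk}\le n^{-3k}$.

For Property 2, let $k=|Z|$. The number of edges in question is binomial with mean at most $\theta|Y||Z|\le k$. There are at most $(2n)^k$ choices of $(Y,Z)$.

For Property 3, let $M$ be any set of disjoint vertex pairs avoiding $U$, and let $k=|U|+|M|$. For $u\in U$ and $e\in M$, consider the event that $u$ is adjacent to both ends of $e$. These events involve disjoint sets of potential edges. So the number that occur is binomial with mean $\theta^2|U||M|\le k$. There are at most $n^{2k}$ choices of $(U,M)$.

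In both cases, the union bound summed over $k\ge1$ is $o(1)$.

For the remaining properties we use $1/j!\le e^E/E^j$, which holds for all $E>0$.

*Property 4.* Let $F$ be a violating subgraph, with $u$ vertices and $E>Lu$ edges. Divide its edges into three classes.

1. Take a maximal family of $j_3$ edge-disjoint triangles of $F$. Their edges form the first class. Every triangle of $F$ has an edge in this class.
2. Take a maximal family of $j_2$ triangles of $F$, each with exactly one edge in the first class, such that their other $2j_2$ edges are distinct. These edges form the second class.
3. The remaining $j_1$ edges form the third class.

An edge of the third class lies in a triangle of $F$. By the maximality of the two families, the other two edges of that triangle are in the first two classes. So the edge joins the ends of a path of length two in those classes. The degree bound allows at most $ED/L$ such paths.

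The vertex set can be chosen in at most $n^u\le e^E$ ways, and $E=3j_3+2j_2+j_1$. For given $u,j_1,j_2,j_3$, the expected number of violating subgraphs is therefore at most
$$e^E\,\frac{(u^3)^{j_3}}{j_3!}\,\frac{(Eu)^{j_2}}{j_2!}\,\frac{(ED/L)^{j_1}}{j_1!}\,\theta^E\le e^{4E}(u^2\theta^3)^{j_3}(u\theta^2)^{j_2}(D\theta/L)^{j_1}.$$
Since $u\le q^{30}/L$, the three bases on the right are at most $L^{-3/2}$, $L^{-1}$ and $L^{-1/2}$, respectively. The bound is thus at most $(e^4L^{-1/2})^E$. For each $E$ there are at most $(E+1)^3\le8^E$ choices of the parameters, and $\sum_{E\ge1}(8e^4L^{-1/2})^E=o(1)$.

*Property 5.* Fix $J$. The number of couples of $J$-parallel vertex pairs is at most
$$Q=(n+2L^6q^{49})^2\le9L^{12}q^{98}.$$
Each vertex pair is $J$-parallel to at most $P=(1+q^{10}/L)^2$ others.

Suppose that exactly $E>q^{59}$ edges of $G$ are $J$-parallel to edges of $G$. Take a maximal family of $j_2$ couples of $J$-parallel edges of $G$ in which no edge is used twice. By maximality, each of the other $j_1=E-2j_2$ edges is $J$-parallel to an edge in one of these couples. The expected number of such arrangements is at most
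$$\frac{Q^{j_2}}{j_2!}\,\frac{(EP)^{j_1}}{j_1!}\,\theta^E\le e^{2E}(Q\theta^2/E)^{j_2}(P\theta)^{j_1}\le(e^2/L)^E,$$
because $Q\theta^2/E\le L^{-2}$ and $P\theta\le L^{-1}$ for large $q$.

There are at most $n^{2L^6q^{49}}\le e^E$ choices of $J$ and at most $2^E$ choices of $j_2$. Finally, $\sum_{E>q^{59}}(2e^3/L)^E=o(1)$. ∎

## REFERENCES

BALCAN, M.-F., AND N. J. A. HARVEY. 2018. Submodular Functions: Learnability, Structure, and Optimization. *SIAM J. Comput.* **47**, 703–754.

BAO, Z., D. CAI, X. CHEN, Y. HE AND C. ZHANG. 2026. Nearly Optimal Submodular Sparsification, With and Without Cardinality Constraints. arXiv:2606.20777.

BILMES, J. A., AND W. BAI. 2017. Deep Submodular Functions. arXiv:1701.08939.

CLARKSON, K. L. 1995. Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small. *J. ACM* **42**, 488–499.

DEVANUR, N. R., S. DUGHMI, R. SCHWARTZ, A. SHARMA AND M. SINGH. 2013. On the Approximation of Submodular Functions. arXiv:1304.4948.

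ERDŐS, P., AND P. TETALI. 1990. Representations of Integers as the Sum of $k$ Terms. *Random Structures Algorithms* **1**, 245–261.

FEDERGRUEN, A., AND H. GROENEVELT. 1988. Characterization and Optimization of Achievable Performance in General Queueing Systems. *Opns. Res.* **36**, 733–741.

FEDERGRUEN, A., AND Y.-S. ZHENG. 1992. The Joint Replenishment Problem With General Joint Cost Structures. *Opns. Res.* **40**, 384–403.

FEDERGRUEN, A., AND Y.-S. ZHENG. 1995. Efficient Algorithms for Finding Optimal Power-of-Two Policies for Production/Distribution Systems With General Joint Setup Costs. *Opns. Res.* **43**, 458–470.

FELDMAN, V., AND J. VONDRÁK. 2016. Optimal Bounds on Approximation of Submodular and XOS Functions by Juntas. *SIAM J. Comput.* **45**, 1129–1170.

GÄRTNER, B., AND E. WELZL. 2001. A Simple Sampling Lemma: Analysis and Applications in Geometric Optimization. *Discrete Comput. Geom.* **25**, 569–590.

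GOEMANS, M. X., N. J. A. HARVEY, S. IWATA AND V. MIRROKNI. 2009. Approximating Submodular Functions Everywhere. In *Proc. 20th ACM-SIAM Symposium on Discrete Algorithms*, 535–544.

HERER, Y., AND R. ROUNDY. 1997. Heuristics for a One-Warehouse Multiretailer Distribution Problem With Performance Bounds. *Opns. Res.* **45**, 102–115.

HRUSHOVSKI, E. 1993. A New Strongly Minimal Set. *Ann. Pure Appl. Logic* **62**, 147–166.

KIM, J. H., B. SUDAKOV AND V. H. VU. 2002. On the Asymmetry of Random Regular Graphs and Random Graphs. *Random Structures Algorithms* **21**, 216–224.
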